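# Deterministic Partial Update Algorithms Are Exponentially Slow on Worst-Case Array Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Partial update LMS with randomly selected coefficients converges for every bounded, persistently exciting input when there is no noise and the step-size is small enough. The standard deterministic selection rules do not. This paper shows that no deterministic rule can replace the random one. We consider real, bounded, noise-free array signals and filters of length $N$ that retain, per iteration, a fixed fraction less than one of the input entries and $O(N)$ further bits. Memory and computation are otherwise unlimited. For every such deterministic filter, there is a persistently exciting input on which convergence takes exponentially many iterations in $N$. Stochastic partial update LMS converges on the same input in polynomial time. For filters that retain only one of $e^{RN}$ labels per iteration, we determine the exact exponent. The least worst-case number of output errors above a subexponentially vanishing tolerance is $(1-e^{-2R})^{-N/2}e^{o(N)}$, with or without persistent excitation.**

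***Index Terms*—Max partial update, partial update LMS algorithms, persistence of excitation, quantized updates, random updates, worst-case convergence.**

## I. Introduction

An LMS filter rewrites all of its coefficients at every sample. In a long filter these writes account for much of the cost, and partial update algorithms make only a fraction $1/P$ of them. The designer must decide which ones.

The Sequential LMS algorithm (S-LMS) follows a fixed order [1]. The Max Partial Update algorithm (Max PU-LMS) and its selective and set-membership relatives choose from the data [2]–[4]. Godavarti and Hero [5] exhibited nonstationary signals on which algorithms of both kinds fail. They proposed the Stochastic Partial Update algorithm (SPU-LMS), which chooses at random, and proved that it converges under the excitation condition used for LMS. Worst-case failures of other LMS variants are surveyed in [6].

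These counterexamples concern particular algorithms. They leave open whether a better deterministic rule, perhaps one with a long memory or a different recursion, could be as reliable as SPU-LMS. We show that for array inputs it cannot. The obstruction is the information that a partial update discards.

Our criterion is close to the worst-case error bounds known for LMS [7], [8], and the information constraint has counterparts in learning theory. Shamir [9] proves polynomial penalties for limited information in statistical problems. Woodruff, Zhang, and Zhou [10] bound the memory of deterministic algorithms for prediction with experts. The closest positive result is the halfspace container lemma of Braverman, Kol, Moran, and Saxena [11]. It lets a deterministic protocol discard a constant fraction of a set of candidates with $O(N\log N)$ bits. We determine what can be done with $O(N)$ bits.

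The contributions are as follows. All concern real, bounded, noise-free signals whose input vectors need not have a shift structure.

- An exponential lower bound is proved for every deterministic filter that retains a fixed fraction less than one of each input vector and $O(N)$ further bits. It covers every fixed $P\ge2$ and every data-dependent selection rule.
- The bound holds for most unknown systems, on inputs that are persistently exciting over windows of length $\lceil N\ln^2N\rceil$.
- For filters with finitely many possible updates, a filter attaining the same exponent is constructed.
- A subexponential expected error count is shown to require at least order $N$ random bits.

Section II describes the class of filters and records the performance of random updating. Section III-A proves the lower bound, and Section III-B gives the matching construction. Section IV applies the results to existing algorithms, and Section V concludes. The geometric lemmas are proved in the Appendices.

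## II. Partial Update Filters

Let $\mathbb B^n$ be the closed unit ball of $\mathbb R^n$, and let $\omega_n$ be its volume. An $n$-dimensional set has *volume radius* $a$ if its volume is $\omega_na^n$. The signals satisfy

$$d_k=W_{\rm opt}^TX_k,\qquad W_{\rm opt},X_k\in\mathbb B^N,\qquad k=0,1,\ldots \tag{1}$$

We call the input *persistently exciting* if, for all $k$,

$$\sum_{i=k}^{k+L-1}X_iX_i^T\ge I,\qquad L=\lceil N\ln^2N\rceil . \tag{2}$$

This is a strong form of the usual condition, since taking traces shows that no window shorter than $N$ could satisfy it.

An *$(m,K)$-filter* keeps a record $\mathcal H_k$, initially empty, and performs three steps at iteration $k$.

1. From $\mathcal H_k$ and $X_k$, it computes an output $y_k$. The error is $e_k=d_k-y_k$.
2. From $\mathcal H_k$, $X_k$, and $d_k$, it chooses a label $j_k\in\{1,\ldots,K\}$.
3. It appends $(j_k,d_k,M_kX_k)$ to the record. Here $M_k$ is an $m\times N$ matrix determined by $\mathcal H_k$, $j_k$, and $d_k$.

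All the maps are deterministic and Borel measurable. The filter sees the whole current input, may be nonlinear, and never forgets its record.

For example, consider

$$W_{k+1}=W_k+\mu_ke_kI_kX_k,\qquad y_k=W_k^TX_k, \tag{3}$$

where the diagonal matrix $I_k$ selects $N/P$ coefficients by any deterministic rule. Take the selected subset as the label, and retain the selected entries and $y_k$. This gives an $(m,K)$-filter with $m=N/P+1$ and $K=\binom N{N/P}$. The step-size may depend on everything retained.

For a tolerance $\delta>0$, the *error count* is the number of iterations with $|e_k|\ge\delta$. Let $\mathcal T(N,m,K,\delta)$ be the least worst-case error count of an $(m,K)$-filter under (1). A natural tolerance is $N^{-1/2}$, the typical size of $d_k$ for an isotropic input.

### A. Analysis: Random Updates

SPU-LMS is (3) with $I_k$ drawn independently and uniformly from the $P$ blocks of a fixed partition. The following is a quantitative form of the analysis in [5].

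*Proposition 1:* Let $\mu_k=1$, $W_0=0$, and $V_k=W_k-W_{\rm opt}$. For any signals (1) fixed in advance, the expected error count of SPU-LMS is at most $P/\delta^2$. Under (2),

$$E\|V_{k+L}\|^2\le\Big(1-\frac1{PL^2}\Big)E\|V_k\|^2 .$$

*Proof:* Averaging over $I_k$ gives $E\|V_{k+1}\|^2\le E\|V_k\|^2-E[e_k^2]/P$. Summing proves the first claim. For $k\le i<k+L$, we have $|X_i^TV_k|\le\sum_{j=k}^{i}|e_j|$. Hence (2) gives $\|V_k\|^2\le L^2\sum_{j=k}^{k+L-1}e_j^2$, which proves the second. ■

## III. Limits of Deterministic Updating

Throughout this section, $N\to\infty$ and

$$\frac{N-m}{N}\to h\in(0,1],\qquad \frac{\ln K}{N}\to R\in[0,\infty),\qquad (h,R)\ne(1,0). \tag{4}$$

Thus $h$ is the discarded fraction of the input. With $0\ln0=0$, define

$$D(h\|s)=h\ln\frac hs+(1-h)\ln\frac{1-h}{1-s}.$$

Let $s\in(0,h]$ be the unique solution of $D(h\|s)=2R$, and put

$$\Lambda(h,R)=-\frac h2\ln(1-s)>0. \tag{5}$$

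In particular, $\Lambda(1,R)=-\frac12\ln(1-e^{-2R})$.

### A. Analysis: Arbitrary Filters, Persistently Exciting Signals

*Theorem 1:* Assume (4) and $\delta=\delta_N\to0$. Fix $0<\epsilon<\Lambda(h,R)$, and let $T=\lfloor e^{(\Lambda(h,R)-\epsilon)N}\rfloor$. For all large $N$ and every $(m,K)$-filter, there are a record $\mathcal H_T$ and a set $\mathcal A\subset\mathbb B^N$ of relative volume at least $1-\epsilon$ with the following property. For each $W_{\rm opt}\in\mathcal A$, some input satisfying (1) and (2) makes the filter produce the record $\mathcal H_T$ and gives

$$|e_k|\ge\delta\qquad\text{for every odd }k<T.$$

The record is the same for all these systems. Any coefficient estimate formed from it therefore has error at least $1-\epsilon$ on all but a fraction $\epsilon+o(1)$ of the ball. The input depends only on the filter and on $W_{\rm opt}$, so Proposition 1 applies to it.

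The proof rests on the fact that a large set of inputs meets almost every hyperplane passing near the origin.

*Lemma 1:* For each $\epsilon>0$, the following holds for all large $n$. Let $A,B\subset\mathbb B^n$ be nonempty Borel sets with volume radii $a,b$. Let $g$ be continuous, and suppose that $w^Tx\ne g(w)$ for all $w\in A$ and $x\in B$. Then

$$ab\le\sqrt{(1-a^2)(1-b^2)}+\sup_A|g|+\epsilon .$$

*Proof:* See Appendix I.

For $g=0$, this concerns sets without orthogonal pairs, which are studied in [12], [13]. The sharp result on the sphere is the double cap conjecture. A proof, including the two-set form, is given in the recent preprint [14], and we claim no novelty for that case. We need an offset depending on $w$, so a direct proof is included.

*Lemma 2:* Fix $\beta\in(0,1)$ and $\epsilon>0$. There is $\tau\in(0,1)$ such that the following holds for all large $r$ and all $N\ge r$. Let $U\subset\mathbb R^N$ be a subspace of dimension $r$, and let $x_0\perp U$. Let $B\subset U$ be compact, with volume radius at least $\beta$ and $x_0+B\subset\mathbb B^N$. For any continuous $g$, the set

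$$\{W\in\mathbb B^N:\ |g(W)|\le\tau,\ \ W^T(x_0+z)\ne g(W)\text{ for all }z\in B\}$$

has relative volume at most $(1-\beta^2)^{r/2}e^{\epsilon N}$.

*Proof:* See Appendix I.

*Proof of Theorem 1:* Put $r=N-m$ and $\psi=N^{-1/2}/8$. Choose $\beta^2<s$ close to $s$. By Lemma 2, we can fix $\tau$ so that each exceptional set in that lemma has relative volume at most $e^{-(\Lambda-\epsilon/2)N}$, where $\Lambda=\Lambda(h,R)$. We first construct a record without reference to $W_{\rm opt}$.

*Step 1: Indistinguishable inputs.* Given $\mathcal H_k$, assign a response $d(X)$ to each $X\in\mathbb B^N$. For even $k$, set $d(X)=N^{-1/2}$. For odd $k$, set $d(X)=-\delta$ if the filter's output at $X$ is nonnegative, and $d(X)=\delta$ otherwise.

The response and the resulting label divide the ball into at most $2K$ classes. For each class $C$, choose measurably an $r$-dimensional subspace $U$ of the kernel of its matrix $M_k$.

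Draw $Z$ uniformly from $\mathbb B^N$, and let $C,U$ be its class and subspace. Draw $\zeta$ uniformly from the unit ball of $U$, and put $c=Z+\psi\zeta$. Define

$$F=C\cap(Z+U),\qquad F'=\{z\in U:\ \|z\|\le1,\ c+\psi z\in C\}.$$

Every input in $F$, presented with the response $d(Z)$, extends the record in the same way. Also $c+\psi F'\subset F$. Call the draw *regular* if $F$ and $F'$ both have $r$-dimensional volume greater than $\omega_r\beta^r$.

*Step 2: Most draws are regular.* Fix a class $C$. By Fubini's theorem, the probability that $Z\in C$ and $F$ is too small is at most

$$\frac{\omega_m\omega_r}{\omega_N}\int_0^1mt^{m-1}\min(\beta^2,1-t^2)^{r/2}\,dt\le e^{-ND(h\|\beta^2)/2+o(N)} .$$

Here we used Stirling's formula and the fact that, since $\beta^2<h$, the integrand is largest at $t^2=1-\beta^2$. For $m=0$, the bound is simply $\beta^N$.

On the event $Z\in C$, the point $c$ has density $\mathrm{vol}(F')/(\omega_N\omega_r)$ and lies in $(1+\psi)\mathbb B^N$. The probability that $Z\in C$ and $F'$ is too small is therefore at most $\beta^r(1+\psi)^N$.

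Now $h\ln(1/\beta^2)\ge D(h\|\beta^2)>2R$. Both bounds thus remain $o(1)$ after summation over the classes, uniformly in $\mathcal H_k$.

At each $k<T$, make a draw conditioned on regularity and extend the record accordingly. Denote the resulting objects by $d_k,c_k,F_k,F_k'$.

*Step 3: The points $c_k$ excite every direction.* We claim that some outcome has the following property. For every $W$ with $\frac12\le\|W\|\le1$ and every unit vector $u$, each run of $\lfloor L/2\rfloor$ consecutive iterations before $T$ contains at least $16N$ even indices with

$$|W^Tc_k-N^{-1/2}|\le\tau\psi,\qquad |u^Tc_k|\ge\tfrac12N^{-1/2}. \tag{6}$$

Fix $W$ and $u$. Changing the sign of $u$ if necessary, write $u=\alpha W/\|W\|+\alpha'u'$, where $\alpha,\alpha'\ge0$ and $u'$ is a unit vector orthogonal to $W$. Two orthogonal coordinates of $\sqrt NZ$ converge to independent standard Gaussian variables. Hence the event

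$$|W^TZ-N^{-1/2}|\le\tau\psi/4,\qquad u'^TZ\ge N^{-1/2}$$

has probability at least $2p$, where $p>0$ depends only on $\tau$. On this event $u^TZ\ge\frac34N^{-1/2}$, because $\alpha+\alpha'\ge1$.

Since $E(W^T\zeta)^2\le1/r$, we have $|W^T\zeta|\le\tau/4$ with probability $1-o(1)$. Consequently, given the past, a regular draw satisfies

$$|W^Tc_k-N^{-1/2}|\le\tau\psi/2,\qquad |u^Tc_k|\ge\tfrac58N^{-1/2} \tag{7}$$

with probability at least $p$. By comparison with a binomial variable, a given run has fewer than $16N$ such even indices with probability $e^{-\Omega(N\ln^2N)}$.

Take a union bound over all runs and over $1/N$-nets for $W$ and $u$. There are $e^{O(N\ln N)}$ cases. For large $N$, (7) at the net points implies (6) at the points they approximate. This proves the claim, and we fix such an outcome.

*Step 4: Exact inputs.* For each $k<T$, apply Lemma 2 to a compact subset of $F_k$, with $g=d_k$. For each even $k$, apply it also to a compact subset of $F_k'$, with

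$$x_0=0,\qquad g(W)=(N^{-1/2}-W^Tc_k)/\psi .$$

Remove all the exceptional sets, and the ball of radius $\frac12$, from $\mathbb B^N$. The remainder $\mathcal A$ has relative volume at least $1-2e^{-\epsilon N/2}-2^{-N}$.

Let $W_{\rm opt}\in\mathcal A$. At every $k<T$ we can choose $X_k\in F_k$ with $W_{\rm opt}^TX_k=d_k$. When $k$ is even and $W_{\rm opt}$ satisfies the first inequality of (6), we can choose it with $\|X_k-c_k\|\le\psi$ as well. By induction, the filter produces the constructed record. The definition of $d(X)$ gives $|e_k|\ge\delta$ at odd $k$.

For every unit $u$, each run in Step 3 contains $16N$ indices with $|u^TX_k|\ge\frac14N^{-1/2}$. Thus $\sum X_kX_k^T\ge I$ over that run. From time $T$ onward, cycle through the coordinate vectors. Every window of length $L$ has at least $\lfloor L/2\rfloor\ge N$ consecutive iterations on one side of $T$, so (2) holds. ■

### B. Analysis: Filters With Finitely Many Updates

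For $m=0$, the exponent in Theorem 1 is exact.

*Theorem 2:* Let $(\ln K)/N\to R\in(0,\infty)$, and let $\delta\to0$ with $\ln(1/\delta)=o(N)$. Then

$$\lim_{N\to\infty}\frac1N\ln\mathcal T(N,0,K,\delta)=-\frac12\ln(1-e^{-2R}). \tag{8}$$

The limit is unchanged if the inputs are required to satisfy (2). It is attained by a filter with output $W_k^TX_k$, where $W_k$ depends only on past labels.

Equivalently, $K^{-2/N}+\mathcal T^{-2/N}\to1$.

The filter maintains a set of candidate systems, and each label rules out some of them. The remaining candidates can form an arbitrary set. We therefore need the following fact, which says that arbitrary distributions can be separated as efficiently as uniform ones.

*Lemma 3:* Fix $\lambda\in(0,1)$ and $\epsilon>0$. Let $\delta_n\in(0,\frac12]$ satisfy $\ln(1/\delta_n)=o(n)$. The following holds for all large $n$. Let $w,x$ be independent random unit vectors in $\mathbb R^n$, with finitely supported laws $\pi_0,\nu_0$ and $E[w^Tx]\ge\delta_n$. Then there are sets $A,B$ such that $w^Tx>0$ throughout $A\times B$ and

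$$\pi_0(A)\ge(1-\lambda)^{n/2}e^{-\epsilon n},\qquad \nu_0(B)\ge\lambda^{n/2}e^{-\epsilon n}.$$

*Proof:* See Appendix II.

Alon, Pach, Pinchasi, Radoičić, and Sharir [15] found sets of measure $2^{-n-1}$ each on which the inner product is either always nonnegative or always negative. We need a prescribed sign and the sharp exponents for every $\lambda$.

*Proof of Theorem 2:* Theorem 1 gives the lower bound, with (2) in force. We prove the upper bound without (2).

Let $\mathcal W\subset\mathbb B^N$ be a $\delta/8$-net. Choose a finite set $\mathcal D\subset\mathbb B^N\times[-1,1]$ such that every $(X,d)$ can be rounded to some $(x,b)\in\mathcal D$ with $\|X-x\|+|d-b|\le\delta/8$. Both sets can be chosen with $e^{O(N^2)}$ elements.

Say that $(x,b)$ *refutes* $w$ if $w^Tx-b>\delta/2$. A net point $w^*$ nearest to $W_{\rm opt}$ is never refuted by the rounding of $(X_k,d_k)$ or of $(-X_k,-d_k)$.

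For a nonempty $S\subset\mathcal W$ with mean $\bar w$, let

$$\mathcal D_S=\{(x,b)\in\mathcal D:\ \bar w^Tx-b\ge7\delta/8\}.$$

Put $n=N+3$ and $b'=b+\delta/2$, and form the unit vectors

$$\tilde w=\frac{\big(w,\,1,\,\sqrt{1-\|w\|^2},\,0\big)}{\sqrt2},\qquad \tilde x=\frac{\big(x,\,-b',\,0,\,\sqrt{4-\|x\|^2-b'^2}\big)}{2}.$$

Refutation is equivalent to $\tilde w^T\tilde x>0$. For the uniform laws on $S$ and on any nonempty subset of $\mathcal D_S$, the mean of $\tilde w^T\tilde x$ is at least $\delta/8$.

Fix $\lambda\in(e^{-2R},1)$. Apply Lemma 3 repeatedly to $S$ and the part of $\mathcal D_S$ not yet covered. This covers $\mathcal D_S$ by $O(N^2)\lambda^{-n/2}e^{\epsilon n}$ sets $B_j$. For small $\epsilon$ and large $N$, there are fewer than $K$ of them. Each $B_j$ comes with a set $A_j\subset S$ such that every pair in $B_j$ refutes every point of $A_j$, and

$$|A_j|\ge(1-\lambda)^{n/2}e^{-\epsilon n}|S|.$$

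Fix one such cover for every $S$.

The filter starts with $S=\mathcal W$ and uses $W_k=\bar w$. If $|e_k|<\delta$, it records a reserved label and leaves $S$ unchanged. Otherwise, one of $\pm(X_k,d_k)$ rounds into $\mathcal D_S$. The filter records an index $j$ for which $B_j$ contains that rounded pair, and removes $A_j$ from $S$.

Since $w^*$ is never removed, the error count is at most $(1-\lambda)^{-n/2}e^{\epsilon n}\ln|\mathcal W|$. Let $\epsilon\downarrow0$ and then $\lambda\downarrow e^{-2R}$. ■

*Remark 1:* The filter can be made to change only one coefficient per iteration. After each removal, it spends $N$ iterations copying the new mean and ignores the data. This multiplies the bound by $N+1$. Its computational cost is not claimed to be practical.

*Remark 2:* Under (2), the same exponent governs identification of the coefficients. During a window of length $L$ with no counted error, the filter in the proof keeps $W_k$ constant, so $\|W_k-W_{\rm opt}\|^2\le L\delta^2$. With $\delta=1/N$, it reaches vanishing coefficient error within $e^{(\Lambda(1,R)+o(1))N}$ iterations. Theorem 1 excludes a smaller exponent.

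## IV. Discussion and Examples

*Example 1 (Partial updating by a factor $P$):* Algorithm (3) has $h=1-1/P$ and $R=H(1/P)$, where $H$ is the binary entropy in nats. It includes S-LMS, Max PU-LMS, and set-membership variants with a fixed number of updated taps. Retaining a normalization factor to $o(N)$ bits does not change $h$ or $R$.

For the tolerances in Theorem 2, the best exponent among all filters with these values of $m$ and $K$ lies between $\Lambda(h,R)$ and $\Lambda(1,R)$. The table gives both bounds, rounded outward.

| $P$ | 2 | 4 | 8 | 16 |
|---|---|---|---|---|
| Lower bound | 0.004 | 0.043 | 0.148 | 0.320 |
| Upper bound | 0.144 | 0.197 | 0.319 | 0.493 |

As $P\to\infty$, both $1-s$ and $1-e^{-2R}$ are asymptotic to $(2\ln P)/P$. Both bounds are then $\frac12\ln\big(P/(2\ln P)\big)+o(1)$. At $\delta=N^{-1/2}$, the expected error count of SPU-LMS is at most $PN$.

*Example 2 (One bit per coefficient):* For $K=2^N$, Theorem 2 gives the optimal deterministic count $(4/3)^{N/2}e^{o(N)}$. Unbiased random quantization, as in [16], does far better with only $2N+1$ labels.

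Start from $W_0=0$. When $|e_k|\ge\delta$, select tap $i$ with probability $|x_{i,k}|/\sqrt N$, where $x_{i,k}$ is the $i$th entry of $X_k$. With the remaining probability, select none. Add $\delta N^{-1/2}\mathrm{sgn}(e_kx_{i,k})$ to the selected tap. The conditional mean change in $\|V_k\|^2$ is at most

$$(-2\delta|e_k|+\delta^2)/N\le-\delta^2/N .$$

The expected error count is therefore at most $N/\delta^2$.

*Example 3 (Pseudorandom selection):* Suppose that an algorithm becomes an $(m,K)$-filter once a uniformly random seed of $\ell$ bits is fixed. Apply Theorem 1 to any one seed. The worst-case expected error count is at least $2^{-\ell}e^{(\Lambda(h,R)-o(1))N}$. A subexponential count thus requires $\ell\ge(\Lambda(h,R)/\ln2-o(1))N$. In particular, SPU-LMS driven by a short shift register does not inherit the guarantee of Proposition 1.

The lower bound has three limits of scope. It is a worst-case statement and is compatible with the good behavior of Max PU-LMS on common stationary signals. It does not cover tapped delay lines, where one retained sample per iteration determines the whole input. It also does not cover algorithms that accumulate the omitted updates in an auxiliary vector, since these retain all $N$ entries.

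## V. Conclusion and Future Work

For bounded, noise-free array signals, randomization is necessary for partial updating with subexponential worst-case convergence time. This remains true with data-dependent selection, unlimited processing of the retained data, and persistent excitation. For filters with $e^{RN}$ possible updates, the optimal exponent is given by (8).

The exact exponent when a positive fraction of the input is retained as real numbers remains open. Example 1 determines it only up to a term that vanishes as $P\to\infty$. It would also be useful to find the corresponding law for complex signals, and a lower bound for tapped delay lines that counts memory reads.

## Appendix I: Proofs of Lemmas 1 and 2

We use Beckner's inequality [17]. If $1\le p\le2$, $1/p+1/q=1$, and $\hat f(\xi)=\int_{\mathbb R^n}f(x)e^{i\xi^Tx}dx$, then

$$\|\hat f\|_q\le(2\pi)^{n/q}\big(p^{1/p}q^{-1/q}\big)^{n/2}\|f\|_p .$$

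We also use the Poisson–Jensen inequality, in the manner of the classical gap theorems [18]. If $F$ is bounded and holomorphic in the upper half-plane and continuous on its closure, then

$$\ln|F(i\sigma)|\le\int_{\mathbb R}\ln|F(y)|\,P_\sigma(y)\,dy,\qquad P_\sigma(y)=\frac{\sigma}{\pi(\sigma^2+y^2)} .$$

*Proof of Lemma 1:* By inner regularity, assume that $A,B$ are compact. We may also assume $ab\ge\epsilon$. Let $w,x$ be independent and uniform on $A,B$, and fix a small $\eta>0$. Put

$$\rho=\frac{n(\mathrm{vol}A\ \mathrm{vol}B)^{1/n}}{2\pi e}=(1+o(1))ab,\qquad S=\frac{n(w^Tx-g(w))}{\rho}.$$

*Step 1: $S$ has a smooth density.* Let $\chi(y)=Ee^{iyS}$, and let $f_B$ be the density of $x$. Then $|\chi(y)|\le E|\hat f_B(nyw/\rho)|$. Hölder's inequality and Beckner's inequality, with $1/q=u\in[0,\frac12]$, give

$$|\chi(y)|^2\le|y|^{-2nu}e^{-n\varphi(u)},\qquad \varphi(u)=2u-u\ln u+(1-u)\ln(1-u). \tag{9}$$

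Set $\gamma_j=e^{n\varphi(j/n)}$, $J=\lfloor n/2\rfloor$, and $Q(y)=\sum_{j=0}^{J-1}\gamma_jy^{2j}$. Since $\varphi'(u)=-\ln(u(1-u))\ge\ln4$, we have $\gamma_{j+1}\ge4\gamma_j$. Using (9) at $j/n$ and $(j+1)/n$ gives

$$\gamma_jy^{2j}|\chi(y)|^2\le\min\big(1,1/(4y^2)\big).$$

Therefore $\int Q|\chi|^2\le n$. In particular, $S$ has a density $f$ with $J-1$ derivatives in $L^2$.

*Step 2: $S$ is usually far from zero.* By compactness, $f$ vanishes near zero. The derivatives of $f_+=f\mathbf 1_{(0,\infty)}$ are thus the restrictions of those of $f$. By Plancherel's theorem, $\chi_+=\hat f_+$ also satisfies $\int Q|\chi_+|^2\le n$. The Poisson–Jensen inequality and concavity of the logarithm give

$$2\ln\chi_+(i\sigma)+\int P_\sigma\ln Q\le\ln\int P_\sigma Q|\chi_+|^2\le\ln\frac n{\pi\sigma}. \tag{10}$$

We have $Q\ge1$ and, for $y\ne0$,

$$\frac1n\ln Q(y)\to\Psi(y)=\max_{0\le u\le1/2}\big[2u\ln|y|+\varphi(u)\big].$$

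For $0<y\le\frac12$, the maximizer is $u(y)=(1-\sqrt{1-4y^2})/2$. For larger $y$, it is $\frac12$. Since $\Psi'(y)=2u(y)/y$, integration by parts yields

$$\int_0^\infty\frac{\Psi(y)}{y^2}\,dy=\int_0^{1/2}\frac{1-\sqrt{1-4y^2}}{y^2}\,dy+\int_{1/2}^\infty\frac{dy}{y^2}=(\pi-2)+2=\pi .$$

Hence $\sigma^{-1}\int P_\sigma\Psi\uparrow2$ as $\sigma\downarrow0$. Fix $\sigma$ with $\int P_\sigma\Psi>2\sigma(1-\eta/4)$. Fatou's lemma and (10) imply that, for large $n$,

$$E[e^{-\sigma S};S>0]=\chi_+(i\sigma)\le e^{-n\sigma(1-\eta/4)}.$$

The same argument applies to $-S$. By Markov's inequality, $|S|>(1-\eta/2)n$ with probability at least $1-2e^{-n\sigma\eta/4}$. Thus, with probability $1-o(1)$,

$$|w^Tx-g(w)|\ge(1-\eta)ab. \tag{11}$$

*Step 3: $w^Tx$ is often small.* Let $\ell=\lceil4/\eta^2\rceil$. Let $\Pi$ project onto the orthogonal complement of the top $\ell$ eigenvectors of $E[xx^T]$. Then $E(w^T\Pi x)^2\le1/\ell$, so $|w^T\Pi x|\le\eta$ with probability at least $\frac34$. Moreover, since $b\ge\epsilon$,

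$$\Pr\{\|\Pi x\|\le(1-\eta)b\}\le\frac{\omega_\ell\,\omega_{n-\ell}\,((1-\eta)b)^{n-\ell}}{\omega_nb^n}=o(1).$$

The analogous bound holds for $w$. With probability at least $\frac34-o(1)$, we therefore have

$$|w^Tx|\le\sqrt{(1-(1-\eta)^2a^2)(1-(1-\eta)^2b^2)}+\eta .$$

Some pair satisfies both this inequality and (11). Taking $\eta$ small in terms of $\epsilon$ proves the lemma. All the estimates are uniform in $A$, $B$, and $g$. ■

*Proof of Lemma 2:* Shrink $B$ to have volume radius exactly $\beta$, and call the exceptional set $A$. For $w_0\in U^\perp$, let $\alpha$ be the volume radius of the section $\{w\in U:w_0+w\in A\}$.

If $\alpha>0$, rescale this section by $(1-\|w_0\|^2)^{-1/2}$ and $B$ by $(1-\|x_0\|^2)^{-1/2}$. Lemma 1 in $U$, with error $\tau$, gives

$$\alpha\beta\le\sqrt{(1-\|w_0\|^2-\alpha^2)(1-\|x_0\|^2-\beta^2)}+|w_0^Tx_0|+2\tau .$$

Suppose $r<N$. Write $w_0=(t,v)$ in orthonormal coordinates whose first axis contains $x_0$. By the Cauchy–Schwarz inequality,

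$$\alpha\beta\le\sqrt{(1-\|v\|^2-\alpha^2)(1-\beta^2)}+2\tau .$$

Squaring gives $\alpha^2\le(1-\beta^2)(1+\tau'-\|v\|^2)$, where $\tau'=8\tau/(1-\beta^2)$. Integrating $\omega_r\alpha^r$ over $v$ and $|t|\le1$, we obtain

$$\mathrm{vol}A\le2\omega_{N-1}(1-\beta^2)^{r/2}(1+\tau')^{N/2}.$$

If $r=N$, the same bound holds with $\omega_N$ in place of $2\omega_{N-1}$. Since $\omega_{N-1}/\omega_N=O(\sqrt N)$, a sufficiently small $\tau$ gives the result. ■

## Appendix II: Proof of Lemma 3

We reweight the two laws to raise the mean inner product above $\frac12$, after which two spherical caps give the required sets. The linear reweightings are those of Eldan's stochastic localization [19]. The change of basis followed by normalization comes from Forster [20].

*Step 1: A reference curve.* Put $\lambda_1=\lambda$ and $\lambda_2=1-\lambda$. Fix a small $\gamma>0$ with $(1+\gamma)\max_i\lambda_i<1$. For $0\le t\le1+\gamma$, define

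$$U_i=-\tfrac12\ln(1-\lambda_it),\qquad a_i=\sqrt{\frac{\lambda_i}{1-\lambda_it}},\qquad c=\frac{ta_1a_2}{1+ta_1a_2}.$$

Differentiation in $t$ gives

$$\dot U_i=a_i^2/2,\qquad \dot c=(1-c)\big[a_1a_2+\tfrac c2(a_1-a_2)^2\big]>0. \tag{12}$$

At $t=1$ we have $c=\frac12$. Let $c_1>\frac12$ be the value at $t=1+\gamma$. From now on, regard $U_i$, $a_i$, and $\dot c$ as smooth functions of $c\in[0,c_1]$.

Set $\eta=(n\ln(1/\delta_n))^{-1/2}$, so that $n\eta\to\infty$ and $\eta\ln(1/\delta_n)\to0$. Define

$$G_i(c)=(1+\gamma)^3U_i(c)+\eta\ln(c/\delta_n),\qquad 0<c\le c_1,$$

and $G_i(c)=G_i(c_1)$ for $c>c_1$. Constants below depend only on $\lambda$ and $\gamma$. All $o(1)$ terms are uniform in $\pi_0,\nu_0$.

*Step 2: An extremal configuration.* A *configuration* consists of laws $\pi,\nu$ on the supports of $\pi_0,\nu_0$, together with unit vectors $p(w),q(x)\in\mathbb R^n$ such that

$$w^Tx\le0\ \Longrightarrow\ p(w)^Tq(x)\le0. \tag{13}$$

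Expectations now refer to $\pi\times\nu$. Write $\bar p=Ep$, $\bar q=Eq$, and $c=\bar p^T\bar q$. Define the normalized Rényi divergence

$$u_1=\frac1{\gamma n}\ln\sum_w\pi(w)^{1+\gamma}\pi_0(w)^{-\gamma}\ge0,$$

and define $u_2$ likewise from $\nu,\nu_0$. Minimize

$$\Omega=\sum_{i=1}^2\exp\big[(u_i-G_i(c))/\gamma\big]$$

over the compact set of configurations with $c\ge\delta_n/2$.

The original laws and vectors give $\Omega\le\Omega_0:=\sum_ie^{-G_i(\delta_n)/\gamma}\le2$. Any configuration with $c<\delta_n$ has $\Omega>\Omega_0$. A minimizer therefore satisfies

$$c\ge\delta_n,\qquad u_i\le G_i(c_1)+\gamma\ln2. \tag{14}$$

We show that it also satisfies $c\ge c_1$ for large $n$. Suppose that $c<c_1$.

*Step 3: First variations.* Let $\rho=(\pi/\pi_0)^\gamma/E[(\pi/\pi_0)^\gamma]$. Stationarity of $\Omega$ under changes of $\pi$ within its support gives

$$\bar q^Tp-c=\zeta_1(\rho-1),\qquad 0<\zeta_1\le\frac{1+\gamma}{\gamma nG_1'(c)},$$

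where $\zeta_1$ does not depend on $w$. The derivatives $G_i'$ are within constant factors of $1+\eta/c$. Put $\zeta=C/(n(1+\eta/c))$ for a sufficiently large constant $C$. Since $\rho\ge0$ and $E\rho=1$,

$$\bar q^Tp\ge c-\zeta\ \text{ on the support of }\pi,\qquad E|\bar q^Tp-c|\le2\zeta . \tag{15}$$

The same bounds hold for $\bar p^Tq$ under $\nu$. Note that $\zeta/c\le C/(n\eta)=o(1)$.

For a symmetric matrix $\Xi$, the replacement

$$p\mapsto\frac{e^{\theta\Xi/2}p}{\|e^{\theta\Xi/2}p\|},\qquad q\mapsto\frac{e^{-\theta\Xi/2}q}{\|e^{-\theta\Xi/2}q\|} \tag{16}$$

preserves (13) and both $u_i$. The derivative of $c$ at $\theta=0$ must vanish for every $\Xi$, so

$$E[(\bar q^Tp)pp^T]=E[(\bar p^Tq)qq^T].$$

Dividing by $c$ and using (15), we find that $E[pp^T]-E[qq^T]$ has trace norm $o(1)$. Consequently,

$$\|\bar p\|^4\le E(\bar p^Tp)^2=E(\bar p^Tq)^2+o(1)=c^2+o(1),$$

and similarly for $\bar q$. Since $\bar p^T\bar q=c$, it follows that $\|\bar p-\bar q\|=o(1)$ and that both squared norms equal $c+o(1)$.

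Each of $\bar p^Tp$, $\bar q^Tp$, $\bar p^Tq$, and $\bar q^Tq$ is thus within $o(1)$ of $c$ in $L^1$. By (15), uniformly on the supports of $\pi$ and $\nu$,

$$\|p-\bar p\|^2,\ \|q-\bar q\|^2\le1-c+o(1). \tag{17}$$

Let $\Sigma_1,\Sigma_2$ be the covariance matrices of $p,q$. Their traces are $1-c+o(1)$, and their difference has trace norm $o(1)$. The Powers–Størmer inequality [21] states that $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_F^2$ is at most this trace norm. Hence

$$\vartheta:=\mathrm{tr}(\Sigma_1\Sigma_2)\ge\frac{\big(\mathrm{tr}\,\Sigma_1^{1/2}\Sigma_2^{1/2}\big)^2}{n}\ge\frac{(1-c)^2-o(1)}n. \tag{18}$$

*Step 4: Second variations.* For a unit vector $\xi$, multiply $\pi$ and $\nu$ by

$$1+\theta a_1\xi^T(p-\bar p)\qquad\text{and}\qquad1+\theta a_2\xi^T(q-\bar q),$$

respectively. At the same time, apply (16) with $\Xi=(\sigma/n)(\xi\bar p^T+\bar p\xi^T)$, where $\sigma=O(1)$ is chosen below. A superscript $(j)$ denotes the coefficient of $\theta^j$. Sums over $\xi$ run over an orthonormal basis.

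The normalization in (16) multiplies $p^Tq$ by

$$1-\tfrac\theta2p^T\Xi p+\theta^2\big[\tfrac38(p^T\Xi p)^2-\tfrac14\|\Xi p\|^2\big]+O(\theta^3)$$

and by the same expression with $q,-\Xi$ in place of $p,\Xi$. There are three contributions to $\sum_\xi c^{(2)}$.

1. The product of the two reweightings contributes $a_1a_2\vartheta$.

2. The products of a reweighting and a normalization contribute
$$\frac\sigma nE\Big[(p^Tq)\big(a_1(p-\bar p)+a_2(q-\bar q)\big)^T\big((\bar p^Tq)q-(\bar p^Tp)p\big)\Big].$$
By Step 3, the expectation is $c(a_2-a_1)E[p^Tq\,(1-p^Tq)]+o(1)$. Also $E(p^Tq)^2=c^2+\vartheta+o(1)$.

3. The normalizations alone contribute $-(\sigma^2c^3+o(1))/(2n)$. Indeed, $\sum_\xi\|\Xi p\|^2=\sigma^2(\bar p^Tp)^2/n+O(n^{-2})$ and $\sum_\xi(p^T\Xi p)^2=O(n^{-2})$, and likewise for $q$.

Adding these gives

$$\sum_\xi c^{(2)}=\big(a_1a_2+O(1/n)\big)\vartheta+\frac{\sigma c^2(1-c)(a_2-a_1)-\sigma^2c^3/2+o(1)}n .$$

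If $\frac c2(a_1-a_2)^2\le\gamma a_1a_2$, take $\sigma=0$. Otherwise $c$ is bounded away from zero, and we take $\sigma=(a_2-a_1)(1-c)/c$. In both cases, (12) and (18) give

$$\sum_\xi c^{(2)}\ge\frac{(1-c)\dot c-o(1)}{(1+\gamma)n}>0. \tag{19}$$

The change in $u_1$ is $(\gamma n)^{-1}\ln E[\rho(1+\theta a_1\xi^T(p-\bar p))^{1+\gamma}]$, and similarly for $u_2$. Expanding and using (17),

$$\sum_\xi u_i^{(2)}\le\frac{(1+\gamma)a_i^2(1-c)+o(1)}{2n},\qquad \sum_\xi(u_i^{(1)})^2=O(n^{-2}). \tag{20}$$

By stationarity, (16) contributes nothing to $c^{(1)}$. Hence (15) gives $\sum_\xi(c^{(1)})^2=O(\zeta^2)$. Furthermore,

$$(G_i')^2\zeta^2=O(n^{-2}),\qquad |G_i''|\zeta^2=O\big(n^{-2}+(n^2\eta)^{-1}\big)=o(1/n).$$

All products of first-order terms are therefore negligible on the scale $1/n$.

Finally, $G_i'\ge(1+\gamma)^3a_i^2/(2\dot c)$ by (12). Combining this with (19) and (20),

$$\sum_\xi\Omega^{(2)}\le\sum_{i=1}^2e^{(u_i-G_i(c))/\gamma}\,\frac{-(1+\gamma)a_i^2(1-c)+o(1)}{2n}<0 .$$

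This contradicts minimality. Thus $c\ge c_1$.

*Step 5: The two sets.* Let $z$ be the unit vector along $\bar p+\bar q$. The components of $\bar p$ and $\bar q$ orthogonal to $z$ are opposite. Hence $(z^T\bar p)(z^T\bar q)\ge c_1$, with both factors positive. Put $\epsilon_1=(c_1-\frac12)/3$ and

$$A=\{w:\ z^Tp(w)\ge z^T\bar p-\epsilon_1\},\qquad B=\{x:\ z^Tq(x)\ge z^T\bar q-\epsilon_1\}.$$

Since $z^Tp\le1$ and $z^Tq\le1$, we have $\pi(A),\nu(B)\ge\epsilon_1$. On $A\times B$,

$$p^Tq\ge2(z^Tp)(z^Tq)-1\ge2(c_1-2\epsilon_1)-1>0,$$

so $w^Tx>0$ by (13). Hölder's inequality gives

$$\pi_0(A)\ge\epsilon_1^{(1+\gamma)/\gamma}e^{-nu_1},\qquad \nu_0(B)\ge\epsilon_1^{(1+\gamma)/\gamma}e^{-nu_2}.$$

As $n\to\infty$ and then $\gamma\to0$, the bounds (14) on $u_1,u_2$ tend to $-\frac12\ln(1-\lambda)$ and $-\frac12\ln\lambda$. Choosing $\gamma$ small in terms of $\epsilon$ completes the proof. ■
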